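\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\med}{med}

\begin{document}

\title{Minimax Rates for Robust Deep Neural Network Estimation\\ from Dependent Multi-dimensional Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} We study M-estimation of a location function by ReLU networks when $n$ subjects are observed at $N$ common sites. For compositional functions with smoothness exponent $\theta$ and scores of variance $O(N^{-\nu})$, Wang and Cao stated the rate $(nN^\nu)^{-\theta/(\theta+1)}\log^6(nN^\nu)$. We show that the minimax rate under their conditions is $(nN^\nu)^{-1}+n^{-2}$, and that every sufficiently large network attains it. We then require only the largest eigenvalue of the score covariance to be $O(N^{-\nu})$, with no other restriction on dependence within a subject. For Huber's loss and $\theta>1$, the minimax rate becomes $\min\{n^{-1},(nN^\nu)^{-\theta/(\theta+1)}\}$ throughout the range $N^\nu\le n^\theta$. Up to logarithms, the usual network estimator attains this rate for $N^\nu\le n$ and can fail beyond that point. A median-of-means network estimator attains it in the whole range. A construction from Reed--Muller codes shows that entropy bounds alone cannot extend the range.

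\vspace{9pt}\noindent\textit{Key words and phrases:} Functional data analysis; M-estimators; Median of means; Minimax rate; ReLU networks; Within-subject dependence.
\end{quotation}

\section{Introduction}

Suppose that $n$ independent subjects are measured at the same $N$ sites in $[0,1]^d$, as when registered brain images share a set of voxels. The goal is to estimate their location function $f_0$. The measurements may be heavy-tailed or corrupted, and the errors within an image are dependent in an unknown way.

Wang and Cao \cite{WC} minimize a convex loss over sparse ReLU networks and call the result the robust deep neural network (RDNN) estimator. They assume that $f_0$ is a composition of H\"older functions with exponent $\theta$, and that the score at each site has variance $O(N^{-\nu})$. Their Theorem 3.1 states that
\begin{equation}\label{old}
\|\widehat f-f_0\|_N^2=O_p\{M^{-\theta/(\theta+1)}\log^6M\},\qquad M=nN^\nu,
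\end{equation}
and they describe this rate as optimal.

We first review related work. For common sites, Cai and Yuan \cite{CY} showed that splines estimate a mean curve at rate $n^{-1}$ plus a discretization error. Kalogridis and Van Aelst \cite{KV} extended this to convex losses. Kalogridis, Nagy and Cavazzutti \cite{KNC} treated multi-dimensional domains by thin-plate splines, under Sobolev smoothness above $d/2$ and a quasi-uniform design.

For networks, Wang, Cao and Shang \cite{WCS} obtained the rate (\ref{old}) for least squares with Gaussian errors, where $N^{-\nu}$ bounds the largest eigenvalue of the covariance. Yan, Yao and Zhou \cite{YYZ} proved the rate $n^{-1}+(nN)^{-\theta/(\theta+1)}$, up to logarithms, when the sites are drawn independently for each subject. Li \cite{Li} extended this to generalized responses. Both papers rely on conditional independence of the measurements within a subject. Robust network regression from independent observations is studied in \cite{FGZ,DLX}. These results do not determine the best rate in the setting of \cite{WC}, where only second moments of the scores are controlled.

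This paper makes three contributions. First, we prove an oracle inequality for the RDNN estimator that contains no complexity term. Under the conditions of \cite{WC} it gives the rate
\[
(nN^\nu)^{-1}+n^{-2},
\]
which we show to be minimax. The exponent $\theta/(\theta+1)$ is thus replaced by $1$, and the logarithms disappear. The term $n^{-2}$ is unavoidable, so (\ref{old}) needs a restriction when $N^\nu$ is very large.

Second, we weaken the hypothesis. The score variance does not decay for a quantile loss, or for Huber's loss at a fixed noise level, so \cite{WC} covers those cases only with $\nu=0$. We let $N^{-\nu}$ bound the largest eigenvalue of the score covariance instead. For Huber's loss, $\theta>1$ and designs with enough distinct sites, the outcome is as follows. The entries for the RDNN estimator hold up to logarithms.
\begin{center}
\begin{tabular}{ccc}
\hline
range of $N^\nu$ & minimax rate & attained by\\ \hline
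$[1,\,n^{1/\theta}]$ & $n^{-1}$ & RDNN\\
$[n^{1/\theta},\,n]$ & $M^{-\theta/(\theta+1)}$ & RDNN, median of means\\
$[n,\,n^{\theta}]$ & $M^{-\theta/(\theta+1)}$ & median of means\\ \hline
\end{tabular}
\end{center}

Third, we show that the boundaries $n$ and $n^\theta$ are real. Beyond the first, the RDNN estimator is polynomially suboptimal, even for bounded and uncorrelated errors. Beyond the second, there are classes with the same entropy exponent on which no estimator attains $M^{-\theta/(\theta+1)}$.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 explains what they imply for the choice of architecture. Section 5 lists what remains open. All proofs are in the Appendix.

\section{The model and the robust network estimators}

\subsection{FDA model}

The sites $\X_1,\dots,\X_N\in[0,1]^d$ are fixed, and
\[
Y_{ij}=f_0(\X_j)+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,
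\]
where $n\ge2$. The vectors $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{iN})$ are independent and identically distributed. Their coordinates may be dependent. We identify a function with its values at the sites and write $\langle u,v\rangle_N=N^{-1}\sum_ju_jv_j$, with norm $\|\cdot\|_N$.

\subsection{Robust deep neural network estimators}

Let $\F(L,\mathbf p,s)$ be the network class of \cite{WC}. Its members are ReLU networks with $L$ hidden layers of widths $p_1,\dots,p_L$, at most $s$ nonzero parameters, and $\|f\|_\infty\le1$. In each layer, the largest absolute weight and the largest absolute shift sum to at most one. For a convex loss $\rho$, put
\[
\ell_i(f)=\frac1N\sum_{j=1}^N\rho\{Y_{ij}-f(\X_j)\},\qquad R(f)=\frac1n\sum_{i=1}^n\ell_i(f).
\]
An RDNN estimator over a class $\F$ is a measurable $\widehat f\in\F$ with $R(\widehat f)\le\inf_{\F}R+\Delta$. The optimization error $\Delta\ge0$ is zero unless it is displayed.

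Our second estimator applies the median-of-means principle of \cite{LM,LL} to whole subjects. Take an odd number $B$ of disjoint groups of $\lfloor n/B\rfloor$ subjects, and let $R_k$ be the average of $\ell_i$ over group $k$. For a finite class $\F$, define
\begin{equation}\label{mom}
\widetilde f\in\arg\min_{f\in\F}\ \max_{f'\in\F}\ \med_{k\le B}\,\{R_k(f)-R_k(f')\}.
\end{equation}

\section{Theoretical properties of the estimators}

\subsection{Definitions and notation}

We use the composition class of \cite{SH}. Let $\G$ consist of the functions $f=g_q\circ\dots\circ g_0$ with $\|f\|_\infty\le1$, where
\[
g_\ell:[a_\ell,b_\ell]^{d_\ell}\to[a_{\ell+1},b_{\ell+1}]^{d_{\ell+1}},\qquad |a_\ell|,|b_\ell|\le K_\ell,
\]
with $d_0=d$, $d_{q+1}=1$ and $[a_0,b_0]=[0,1]$. Each coordinate of $g_\ell$ depends on at most $t_\ell$ variables and lies in the $\beta_\ell$-H\"older ball of radius $K_\ell$. Set
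\[
\beta_\ell^*=\beta_\ell\prod_{k>\ell}(\beta_k\wedge1),\qquad \theta=\min_\ell 2\beta_\ell^*/t_\ell .
\]
The architecture prescribed in \cite{WC} is
\begin{equation}\label{arch}
L\asymp\log M,\qquad s\asymp\min_lp_l\asymp M^{1/(\theta+1)}.
\end{equation}
We take the constant in the depth to be sufficiently large.

Write $\mathcal N(\eta,\F)$ for the $\eta$-covering number of $\F$ in $\|\cdot\|_N$. For $\eta\le1/2$, Lemma \ref{approx} provides a finite family of networks $\F_\eta$ that approximates every member of $\G$ uniformly within $\eta$ and has $\log|\F_\eta|\le C\eta^{-2/\theta}$. For larger $\eta$ we use $\F_{1/2}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\G$, on $\rho$ and on the fixed constants in the assumptions. They do not depend on $n$, $N$, the sites, or the parameters $\sigma$ and $\lambda$ below.

\subsection{Assumptions}

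Let $\psi$ be a nondecreasing version of $\rho'$, and let $S_i=(\psi(\epsilon_{ij}))_{j\le N}$ be the score vector of subject $i$.
\begin{description}
\item[(B1)] $f_0\in\G$.
\item[(B2)] $\rho$ is convex, and $\psi(x+1)-\psi(x)\le c_1$ for all $x$.
\item[(B3)] There are $\underline\delta,\overline\delta,u_0>0$ such that $\underline\delta|u|\le|\E\psi(\epsilon_{1j}+u)|\le\overline\delta|u|$ for all $j$ and all $|u|\le u_0$. In particular, $\E S_1=0$.
\item[(B4)] $\E\|S_1\|_N^2\le\sigma^2$, and $\E\langle S_1,v\rangle_N^2\le\lambda\|v\|_N^2$ for all $v\in\mathbb R^N$.
\end{description}

Assumptions (B2) and (B3) follow from (A3), (A4) and the second part of (A6) in \cite{WC}, read uniformly in $N$. Their (A5) is not needed. The bound $\|f_0\|_\infty\le1$ is implicit there, since all their networks obey it.

In (B4), $\sigma^2$ and $\lambda$ bound the trace and the largest eigenvalue of the matrix $N^{-1}\mathrm{Cov}(S_1)$. One can always take $\lambda\le\sigma^2$. The first part of (A6) in \cite{WC} gives $\lambda=\sigma^2=O(N^{-\nu})$. A bound on $\lambda$ alone is much weaker. For example, uncorrelated scores of unit variance have $\sigma^2=1$ and $\lambda=1/N$. As noted in \cite{YYZ}, a fixed nondegenerate random effect keeps the largest eigenvalue away from zero, which is the case $\nu=0$.

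For the estimator (\ref{mom}) only, we add one condition.
\begin{description}
\item[(B5)] $\Var\{\ell_1(f_0+g)-\ell_1(f_0)\}\le c_2(\lambda\|g\|_N^2+\|g\|_N^4)$ for all $g\in[-2,2]^N$.
\end{description}
If $\psi$ is Lipschitz, as for the Huber and squared losses, then (B5) follows from (B4). Indeed, the loss difference equals $-\langle S_1,g\rangle_N$ plus a term between $0$ and $C\|g\|_N^2$. For a general loss, the difference is $-\int_0^1\langle\psi(\epsilon_1-wg),g\rangle_N\,dw$. Hence (B5) also holds if the eigenvalue bound $\lambda$ applies to the covariance of every shifted score $\psi(\epsilon_1+u)$, $u\in[-2,2]^N$.

\subsection{Rates of convergence}

Put $\tau_n=n^{-2}$ in general, and $\tau_n=e^{-cn}$ if $\psi$ is Lipschitz. Put $\bar\lambda=\lambda+\log(2n)/n$.

\begin{theorem}\label{oracle}
Assume (B2)--(B4) and $\|f_0\|_\infty\le1$. Let $\F$ be any class of functions bounded by one. Then
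\begin{equation}\label{main}
\E\|\widehat f-f_0\|_N^2\le C\Big\{\inf_{f\in\F}\|f-f_0\|_N^2+\frac{\sigma^2}{n}+\tau_n+\E\Delta\Big\},
\end{equation}
where $C$ does not depend on $\F$. If $\psi$ is bounded, the following also hold.
\begin{itemize}
\item[(a)] The term $\sigma^2/n$ may be replaced by $\bar\lambda H/n$, where $H=1+\log\mathcal N(n^{-2},\F)$.
\item[(b)] If an adversary replaces at most $\varepsilon_jn$ observations at site $j$, both bounds remain valid after adding $CN^{-1}\sum_j\varepsilon_j^2$.
\end{itemize}
\end{theorem}

In the simulations of \cite{WC}, a fraction $r$ of the subjects is corrupted on a fraction $\alpha$ of the sites. The additional term in (b) is then $Cr^2\alpha$.

The first corollary treats the hypotheses of \cite{WC}.

\begin{corollary}\label{cor1}
Assume (B1)--(B4) with $\sigma^2\le CN^{-\nu}$, and let $\F=\F(L,\mathbf p,s)$.
\begin{itemize}
\item[(a)] Under (\ref{arch}), $\E\|\widehat f-f_0\|_N^2\le C(M^{-\theta/(\theta+1)}+\tau_n)$.
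\item[(b)] There is a constant $C_1$ such that every architecture with $L\ge C_1\log M$, $\min_lp_l\ge C_1M^{1/\theta}$ and $s\ge C_1(M^{1/\theta}+L)$ satisfies
\[
\E\|\widehat f-f_0\|_N^2\le C\{(nN^\nu)^{-1}+\tau_n\}.
\]
\end{itemize}
\end{corollary}

The second corollary uses only the eigenvalue bound.

\begin{corollary}\label{cor2}
Assume (B1)--(B4), and let $\psi$ be bounded.
\begin{itemize}
\item[(a)] If $\lambda\le CN^{-\nu}$ and $N^\nu\le n/\log(2n)$, then under (\ref{arch}),
\[
\E\|\widehat f-f_0\|_N^2\le CM^{-\theta/(\theta+1)}\log^2M.
\]
\item[(b)] For any $\lambda$, the choice $\F=\F_\eta$ with $\eta^2=(\bar\lambda/n)^{\theta/(\theta+1)}$ gives $\E\|\widehat f-f_0\|_N^2\le C\eta^2$.
\end{itemize}
\end{corollary}

Since $\bar\lambda\ge1/n$, these bounds stop improving once $\lambda$ falls below $1/n$. The estimator (\ref{mom}) continues to improve.

\begin{theorem}\label{thmom}
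Assume (B1)--(B5), and let $\F$ be a finite class bounded by one. Suppose that $64\log|\F|\le B\le c_0n$, for a sufficiently small constant $c_0$. Allow up to $B/16$ subjects to be replaced arbitrarily. Then, with probability at least $1-e^{-B/64}$,
\[
\|\widetilde f-f_0\|_N^2\le C\Big\{\min_{f\in\F}\|f-f_0\|_N^2+\frac{\lambda B}{n}\Big\}.
\]
In particular, take $B\asymp\min\{(n/\lambda)^{1/(\theta+1)},n\}$ and $\F=\F_\eta$ with $\eta\asymp B^{-\theta/2}$, with suitable constants. Then
\begin{equation}\label{momrate}
\E\|\widetilde f-f_0\|_N^2\le C\{(\lambda/n)^{\theta/(\theta+1)}+n^{-\theta}\}.
\end{equation}
\end{theorem}

\subsection{Optimality}

In this subsection all $K_\ell\ge2$. Let $\mathfrak M_\rho(\sigma,\lambda)$ be the minimax value of $\E\|f^\dagger-f_0\|_N^2$ over all estimators $f^\dagger$. The supremum is over $f_0\in\G$ and all error laws satisfying (B3) and (B4) with $\underline\delta=1/3$, $\overline\delta=2$ and $u_0=1/2$. Huber's loss has threshold one.

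The nonparametric lower bounds need a condition on the class and the design.
\begin{description}
\item[(D)] Some layer $\ell$ attaining $\theta$ has $t:=t_\ell\le\min(d_0,\dots,d_\ell)$. The first $t$ coordinates of the sites take each value in $\{1/m,\dots,1\}^t$ equally often.
\end{description}
The first part is the usual condition for lower bounds over $\G$ \cite{SH}. The second holds with $m=N^{1/d}$ for the lattice used in \cite{WC}, and other designs allow $m^t=N$.

\begin{theorem}\label{lower}
Let $0<\lambda\le\sigma^2\le1$.
\begin{itemize}
\item[(a)] For Huber's loss and any design, $\mathfrak M_\rho(\sigma,\sigma^2)\ge c\sigma^2/n$. If (D) holds with $m^t\ge\min\{(n/\lambda)^{1/(\theta+1)},\sigma^2/\lambda\}$, then
\begin{equation}\label{lb}
\mathfrak M_\rho(\sigma,\lambda)\ge c\min\{\sigma^2/n,\ (\lambda/n)^{\theta/(\theta+1)}\}.
\end{equation}
\item[(b)] For $\rho(x)=(|x|-1)_+$ and any design, $\mathfrak M_\rho(0,0)\ge cn^{-2}$.
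\item[(c)] For $\rho(x)=|x|$ and any design, $\mathfrak M_\rho(1,1/N)\ge cn^{-2}$.
\end{itemize}
\end{theorem}

The examples proving (b) and the first claim of (a) satisfy (A3)--(A6) of \cite{WC}. With Corollary \ref{cor1}(b), they show that the minimax rate over the losses and errors admitted there is exactly $(nN^\nu)^{-1}+n^{-2}$. The example in (b) satisfies (A6) for every $\nu$. Hence (\ref{old}) cannot hold uniformly when $M^{\theta/(\theta+1)}\gg n^2\log^6M$.

For Huber's loss and $\lambda\ge n^{-\theta}$, the bounds (\ref{main}) and (\ref{momrate}) together match (\ref{lb}) up to a constant. This gives the table in the Introduction. Part (c) shows that (B5) cannot be dropped from Theorem \ref{thmom} when $\theta>2$.

The next result shows that the term $1/n$ in $\bar\lambda$ is a property of the RDNN estimator itself.

\begin{theorem}\label{floor}
Let the sites form the lattice $\{1/m,\dots,1\}^d$, where $m$ is a power of two and $N\ge n$. Let $\F=\F(L,\mathbf p,s)$ with $\min_lp_l\ge cs$ and $L\asymp\log N$, the depth constant being sufficiently large. For Huber's loss there are uncorrelated errors, bounded by $1/2$, that satisfy (B3) and (B4) with $\sigma^2=1/4$ and $\lambda=1/(4N)$ and have the following properties for large $n$.
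\begin{itemize}
\item[(a)] If $s\ge C\log^2N$ and $f_0=0$, then $\E\|\widehat f-f_0\|_N^2\ge c\min\{s/n^2,1/n\}/\log^7N$.
\item[(b)] If (D) holds, $\log N\le C\log n$, and $m^t\ge C n^{2/(\theta+1)}\log^2N$, then for every $s$,
\[
\sup_{f_0\in\G}\E\|\widehat f-f_0\|_N^2\ge c\min\{n^{-2\theta/(\theta+1)},n^{-1}\}/\log^CN .
\]
\end{itemize}
\end{theorem}

Suppose that $\theta>1$ and that $N$ exceeds $n$ by a power of $n$. In the setting of (b), the bound (\ref{momrate}) is then polynomially smaller than the worst-case risk of the RDNN estimator, whatever its sparsity.

The proof of (\ref{momrate}) uses $\G$ only through its entropy, and gives the rate $(\lambda/n)^{\theta/(\theta+1)}$ when $1/\lambda\le n^\theta$. No argument of this kind can reach a larger power of $n$.

\begin{theorem}\label{code}
Fix $\theta\ge1$ and an integer $r\ge2$, and put $\kappa=r/(r-1)$. For arbitrarily large $n$, there are $N\asymp n^{\theta\kappa^2}$ and a class $\mathcal H\subset[-1,1]^N$ with the following properties. First,
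\[
\log\mathcal N(\eta,\mathcal H)\le C\eta^{-2/\theta}\log(1/\eta),\qquad 0<\eta\le1/2.
\]
Second, for squared loss with $\sigma^2=1$ and $\lambda=1/N$, the minimax risk over $\mathcal H$ is at least $cn^{-\theta\kappa}$. This exceeds $(nN)^{-\theta/(\theta+1)}$ by a positive power of $n$.
\end{theorem}

Here $\kappa$ can be arbitrarily close to one, and the constants may depend on $r$.

\section{Implementation}

Corollary \ref{cor1}(b) places no upper limit on depth, width or sparsity. For the rate $\sigma^2/n$ at the sites, a lower bound on $\theta$ is therefore enough to choose the architecture. Limiting the size of the network improves the worst-case rate only when $\lambda\ll\sigma^2$.

The family $\F_\eta$ depends on $\G$ and serves to remove logarithms. In (\ref{mom}) it may be replaced by a net of $\F(L,\mathbf p,s)$, at the cost of the logarithmic factors in (\ref{ent}) below. Our results concern global or approximate minimizers. We make no claim about training algorithms and report no numerical experiments.

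\section{Discussion}

Under the assumptions of \cite{WC}, the minimax rate in the empirical norm is now known up to a constant. Under the eigenvalue condition with $\sigma^2\asymp1$, it is known for Huber's loss when $N^\nu\le n^{\max(\theta,1/\theta)}$, on the designs of Theorem \ref{lower}.

We have not determined the rate over $\G$ for larger $N^\nu$. The class in Theorem \ref{code} is not compositional, so a method that exploits more than entropy might do better. For quantile losses without (B5), our bounds also leave a gap when $\lambda\ll1/n$.

\appendix
\section{Appendix}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ stand for $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$, and $\bar S=n^{-1}\sum_iS_i$. By monotonicity of $\psi$ and (B2), the bounds in (B3) extend to $|u|\le2$ with new constants $0<a\le b$.

\subsection{Proof of Theorem \ref{oracle}}

The main step compares the loss with a quadratic at each site separately. No joint control over the sites is needed, so neither the class nor the dependence enters.

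\begin{lemma}\label{lin}
There is a random variable $V\ge0$ with $\E V\le C\tau_n$ such that, for all $g\in[-2,2]^N$ simultaneously,
\[
\frac a{16}\|g\|^2-V\le R(f_0+g)-R(f_0)+\langle\bar S,g\rangle\le3b\|g\|^2+V .
\]
\end{lemma}

\begin{proof}
Fix $j$. For $0\le u\le2$,
\begin{gather*}
\frac1n\sum_i\{\rho(\epsilon_{ij}-u)-\rho(\epsilon_{ij})+u\psi(\epsilon_{ij})\}=\int_0^uT(v)\,dv,\\
T(v)=\frac1n\sum_i\{\psi(\epsilon_{ij})-\psi(\epsilon_{ij}-v)\}.
\end{gather*}
The function $T$ is nondecreasing. Each $T(v)$ is an average of i.i.d.\ variables in $[0,2c_1]$, with mean $\mu(v)\in[av,bv]$.

Let $T$ be any average of $n$ i.i.d.\ variables in $[0,\gamma]$ with mean $\mu$. On $[0,1]$ we have $e^{-y}\le1-(1-e^{-1})y$ and $e^y\le1+(e-1)y$. Hence both $\E e^{n(\mu/2-T)/\gamma}$ and $\E e^{n(T-2\mu)/\gamma}$ are at most $e^{-n\mu/(8\gamma)}$. Since $y_+^2\le e^y$,
\begin{equation}\label{chern}
\E\{(\mu/2-T)_+^2+(T-2\mu)_+^2\}\le2(\gamma/n)^2e^{-n\mu/(8\gamma)}.
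\end{equation}

Put $v_k=2^{1-k}$ and $k_n=\lceil\log_2n\rceil$, and define $W\ge0$ by
\[
W^2=\sum_{k=0}^{k_n}\big[\{\mu(v_k)/2-T(v_k)\}_+^2+\{T(v_k)-2\mu(v_k)\}_+^2\big].
\]
As $nv_k\ge2^{k_n-k}$, inequality (\ref{chern}) with $\gamma=2c_1$ gives $\E W^2\le Cn^{-2}$.

If $v_{k+1}\le v\le v_k$ with $k<k_n$, monotonicity gives $av/4-W\le T(v)\le4bv+W$. If $v\le v_{k_n}$, then $v\le2/n$ and $0\le T(v)\le4b/n+W$. Thus, with $W'=W+4b/n$,
\[
av/4-W'\le T(v)\le4bv+W',\qquad 0<v\le2 .
\]
Integrate, and use $W'u\le au^2/16+4W'^2/a$, to obtain
\[
au^2/16-4W'^2/a\le\int_0^uT(v)\,dv\le3bu^2+4W'^2/a .
\]

If $\psi$ is $\Lambda$-Lipschitz, let the sum defining $W$ run over all $k\ge0$ and apply (\ref{chern}) with $\gamma=\Lambda v_k$. Then $\E W^2\le Ce^{-na/(8\Lambda)}$, and we may take $W'=W$.

Negative $u$ is handled in the same way, using the increments $\psi(\epsilon_{ij}+v)-\psi(\epsilon_{ij})$. Let $V$ be the average over $j$ of the sum of the two resulting terms $4W'^2/a$.
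\end{proof}

The next lemma is an application of Rudelson's argument \cite{Ru}.

\begin{lemma}\label{rud}
Let $|\psi|\le\Psi$, and let $\mathcal U$ be a fixed finite set of unit vectors. Then $Z=\max_{u\in\mathcal U}|\langle\bar S,u\rangle|$ satisfies $\E Z^2\le C\bar\lambda\log(2|\mathcal U|)/n$.
\end{lemma}

\begin{proof}
Let $A_i$ be the operator $v\mapsto\langle S_i,v\rangle S_i$, and put $\Gamma=\E\|\sum_iA_i\|_{\rm op}$. Let $\zeta_i$ be independent random signs. Given the data, $\sum_i\zeta_i\langle S_i,u\rangle$ is sub-Gaussian with variance proxy at most $\|\sum_iA_i\|_{\rm op}$. Symmetrization and the sub-Gaussian maximal inequality give $\E Z^2\le C\Gamma\log(2|\mathcal U|)/n^2$.

For fixed symmetric $k\times k$ matrices, the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tr} states that
\[
\E\Big\|\sum_i\zeta_iA_i\Big\|_{\rm op}\le\{2\log(2k)\}^{1/2}\Big\|\sum_iA_i^2\Big\|_{\rm op}^{1/2}.
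\]
Given the data, our operators act on a space of dimension at most $n$, and $A_i^2\preceq\Psi^2A_i$. A second symmetrization gives $\Gamma\le n\lambda+2\Psi\{2\Gamma\log(2n)\}^{1/2}$. Therefore $\Gamma\le2n\lambda+8\Psi^2\log(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Fix $f^*\in\F$. Applying Lemma \ref{lin} to $\widehat f$ and to $f^*$ gives
\begin{equation}\label{basic}
\frac a{16}\|\widehat f-f_0\|^2\le3b\|f^*-f_0\|^2+\langle\bar S,\widehat f-f^*\rangle+2V+\Delta .
\end{equation}
As is done for the subject-level term in \cite{Li}, we bound the inner product by $\|\bar S\|\,\|\widehat f-f^*\|$. Since $\E\|\bar S\|^2\le\sigma^2/n$, the triangle inequality and Young's inequality give (\ref{main}).

For (a), take an $\eta$-net of $\F$. Let $\mathcal U$ consist of the normalized nonzero differences between its points and $f^*$. For every $f\in\F$,
\begin{equation}\label{net}
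\langle\bar S,f-f^*\rangle\le Z(\|f-f^*\|+\eta)+\Psi\eta .
\end{equation}
Use this in (\ref{basic}) with $\eta=n^{-2}$, and apply Lemma \ref{rud}.

For (b), note that $\rho$ is $\Psi$-Lipschitz. The replacements therefore change $R(\widehat f)-R(f^*)$ by at most $2\Psi\|\varepsilon\|\,\|\widehat f-f^*\|$, where $\varepsilon=(\varepsilon_j)_j$. Add this term to (\ref{basic}) and use Young's inequality again.
\end{proof}

\subsection{Approximation and proofs of the corollaries}

We use the covering bound of \cite[Lemma 5]{SH}. After inactive units are deleted, it gives, for all widths and $\eta\le1$,
\begin{equation}\label{ent}
\log\mathcal N\{\eta,\F(L,\mathbf p,s)\}\le Cs\{L\log(s+1)+\log(1/\eta)\}.
\end{equation}
The next lemma is a variant of the construction in \cite{SH}. Following an idea in \cite{PV}, it uses only a bounded number of multiplications, which saves a logarithm.

\begin{lemma}\label{approx}
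There is $C_0$ such that, for $0<\eta\le1/2$, every $f\in\G$ is uniformly within $\eta$ of a member of $\F(L,\mathbf p,s)$ whenever
\[
L\ge C_0\log(1/\eta),\qquad\min_lp_l\ge C_0\eta^{-2/\theta},\qquad s\ge C_0(\eta^{-2/\theta}+L).
\]
Moreover, a finite family $\F_\eta$ of networks with $\log|\F_\eta|\le C\eta^{-2/\theta}$ achieves this accuracy.
\end{lemma}

\begin{proof}
\emph{Reduction to one component.} Let $K=\max(1,\max_\ell K_\ell)$. By Whitney's theorem, extend each component of $g_\ell$ to $[-K,K]^{t_\ell}$ with H\"older radius at most $C$. Approximate these components uniformly within $\eta_\ell$, and clip the outputs to $[-K,K]$. An input error $e$ at layer $\ell$ produces an output error at most $\eta_\ell+Ce^{\beta_\ell\wedge1}$. The final error is thus at most $C\sum_\ell\eta_\ell^{\beta_\ell^*/\beta_\ell}$.

We take $\eta_\ell=c\eta^{\beta_\ell/\beta_\ell^*}$, so that $\eta_\ell^{-t_\ell/\beta_\ell}\le C\eta^{-2/\theta}$. A $\beta$-H\"older ball in $t$ variables has uniform $\delta$-entropy $O(\delta^{-t/\beta})$ \cite{KT}, and there are finitely many choices of active variables. Hence $\G$ has a uniform $\eta/2$-net of log-cardinality $O(\eta^{-2/\theta})$. Approximating each net point by a network within $\eta/2$ gives $\F_\eta$, once the first claim is proved.

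\emph{One component.} After rescaling, let $g$ be $\beta$-H\"older on $[0,1]^t$. Put $\phi(y)=(1-|y|)_+$. For $k\in\{0,\dots,m\}^t$, let $\sum_{|\alpha|<\beta}c_{k\alpha}x^\alpha$ be the Taylor polynomial of $g$ at $k/m$. Its coefficients are bounded, and
\[
G(x)=\sum_k\prod_i\phi(mx_i-k_i)\sum_\alpha c_{k\alpha}x^\alpha
\]
is within $Cm^{-\beta}$ of $g$. For $e\in\{0,1,2\}^t$, with congruences modulo 3, define
\[
\phi_{e_i}(y)=\sum_{l\equiv e_i}\phi(my-l),\qquad
A_{e\alpha}(x)=\sum_{k\equiv e}c_{k\alpha}\Big\{1-\sum_i(|mx_i-k_i|-1)_+\Big\}_+ .
\]
If $k\equiv e$ and $\prod_i\phi(mx_i-k_i)>0$, then $A_{e\alpha}(x)=c_{k\alpha}$. Therefore
\[
G(x)=\sum_{e,\alpha}x^\alpha A_{e\alpha}(x)\prod_i\phi_{e_i}(x_i).
\]
This involves a bounded number of bounded factors. Each factor is computed exactly by two hidden layers with $O(m^t)$ parameters of size $O(m)$. A product of bounded numbers can be approximated within $\delta$ by a network of bounded width, bounded weights and depth $O(\log(1/\delta))$ \cite[Lemma A.2]{SH}.

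Take $m\asymp\eta_\ell^{-1/\beta_\ell}$, compose the components, and clip the output to $[-1,1]$. The resulting network has depth $O(\log(1/\eta))$ and $O(\eta^{-2/\theta})$ parameters. They are bounded by a constant, except in a bounded number of layers, where they are at most $\eta^{-C}$.

\emph{Normalization.} By positive homogeneity of the ReLU, we may divide each layer by a power of two, rescaling later shifts accordingly, so that all parameters are at most $1/2$ in absolute value. This divides the output by a power of two not exceeding $\eta^{-C}$. Carry the positive and negative parts of the output in four copies each. A layer with weights $1/2$ then doubles them, so $O(\log(1/\eta))$ layers restore the scale. Layers with two copies and weights $1/2$ act as the identity and pad the depth to $L$. These steps add $O(L)$ parameters.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
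Under (\ref{arch}), Lemma \ref{approx} applies with $\eta^2\asymp M^{-\theta/(\theta+1)}$. Under the conditions of Corollary \ref{cor1}(b), it applies with $\eta^2\asymp M^{-1}$. Both parts of Corollary \ref{cor1} now follow from (\ref{main}).

For Corollary \ref{cor2}, use Theorem \ref{oracle}(a). In part (a), $\bar\lambda/n\le C/M$, and (\ref{ent}) gives $H\le Cs\log^2M$. In part (b), $H\le C\eta^{-2/\theta}$. In both parts $\tau_n\le C\bar\lambda/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thmom}}

The argument follows \cite{LM,LL}. For $f\in\F$ put $g=f-f_0$. By (B3), the mean of $R_k(f)-R_k(f_0)$ lies between $a\|g\|^2/2$ and $b\|g\|^2/2$. Each group has at least $n/(2B)$ subjects. By (B5) and Chebyshev's inequality, with probability at least $15/16$ the deviation from this mean is at most
\[
4(2c_2B/n)^{1/2}(\lambda^{1/2}\|g\|+\|g\|^2)\le\frac a4\|g\|^2+\xi,\qquad \xi=C\lambda B/n,
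\]
provided $c_0$ is small. Call group $k$ bad for $f$ if this fails for the uncorrupted data.

By Hoeffding's inequality, at least $3B/16$ groups are bad for $f$ with probability at most $e^{-B/32}$. So with probability at least $1-e^{-B/64}$, this happens for no $f\in\F$. On that event, for any pair $f,f'$, fewer than $7B/16$ groups are corrupted or bad for one of the two. Hence, with $g'=f'-f_0$,
\[
\frac a4\|g\|^2-b\|g'\|^2-2\xi\le\med_k\{R_k(f)-R_k(f')\}\le b\|g\|^2+2\xi .
\]
Let $f^*\in\F$ be closest to $f_0$. The upper bound shows that the criterion in (\ref{mom}) is at most $b\|f^*-f_0\|^2+2\xi$ at $f^*$, and hence at $\widetilde f$. The lower bound for the pair $(\widetilde f,f^*)$ then gives the first claim.

For (\ref{momrate}), take the constant in $\eta$ so large that $64\log|\F_\eta|\le B$. The risk is then at most $C(B^{-\theta}+\lambda B/n)+4e^{-B/64}$. If $n$ or $B$ is below a fixed constant, (\ref{momrate}) is trivial. \qed

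\subsection{Proof of Theorem \ref{lower}}

(a) Consider Huber's loss and a centered normal error $\epsilon$ with variance in $[0,1]$. The derivative of $u\mapsto\E\psi(\epsilon+u)$ is $P(|\epsilon+u|<1)$, which lies in $[1/3,1]$ for $|u|\le1/2$. Thus (B3) holds.

For the first claim, let $\epsilon_{ij}=\sigma Z_i$ with standard normal $Z_i$. The constant functions $0$ and $\sigma/\sqrt n$ give laws at Kullback--Leibler divergence $1/2$. The two-point method \cite{Ts} gives the bound.

For (\ref{lb}) we use the bump functions of \cite{SH}. Let $w\le m$ be a positive integer, and put $k=w^t$ and $r=\lfloor m/w\rfloor$. In the first $t$ coordinates, take $k$ disjoint open cubes of side $r/m$, with vertices in $\{(\mathbb Z+1/2)/m\}^t$, each containing $r^t$ lattice points. Each cube contains at most a fraction $1/k$ of the sites. The concentric closed cube of half the side contains at least a fraction $6^{-t}/k$.

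Let $\varphi_1,\dots,\varphi_k$ be rescaled copies of a smooth $[0,1]$-valued bump, supported in these cubes and equal to one on the concentric cubes. Let the layers before $\ell$ pass on $x_1,\dots,x_t$. Let layer $\ell$ output $\alpha\sum_h\omega_h\varphi_h$, where $\omega\in\{0,1\}^k$ and $0\le\alpha\le cw^{-\beta_\ell}$. Let each later layer $l$ apply $y\mapsto y^{\beta_l\wedge1}$ to its first input. Set unused outputs to zero. It follows that $\G$ contains
\begin{equation}\label{cube}
f_\omega=A\sum_{h=1}^k\omega_h\phi_h,\qquad\phi_h=\varphi_h^{\beta_\ell^*/\beta_\ell},\qquad\text{for all }0\le A\le ck^{-\theta/2}.
\end{equation}
The $\phi_h$ have disjoint supports, and $\|\phi_h\|^2\ge6^{-t}/k$.

Now put $k^*=\min\{(n/\lambda)^{1/(\theta+1)},\sigma^2/\lambda\}\ge1$ and $w=\lfloor(k^*)^{1/t}\rfloor$. Take
\[
\epsilon_i=(k\lambda)^{1/2}\sum_hZ_{ih}\phi_h,
\]
with independent standard normal $Z_{ih}$. Each score has variance at most $k\lambda\le\sigma^2$. Scores in different cubes are independent, so the Cauchy--Schwarz inequality within each cube gives $\E\langle S_1,v\rangle^2\le\lambda\|v\|^2$. Thus (B4) holds.

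The choice $A^2=ck\lambda/n$ is allowed in (\ref{cube}), because $k^{1+\theta}\le n/\lambda$. A sufficient statistic consists of independent $N(A\omega_h,k\lambda/n)$ variables. Under the uniform prior on $\omega$, each coefficient $A\omega_h$ has Bayes risk at least $cA^2$. The Bayes risk for $f_\omega$ is therefore at least $ck^*\lambda/n$, which is (\ref{lb}).

(b) Let $\epsilon_{ij}=U_i$, with $U_i$ uniform on $[-1,1]$. Then $S_i=0$ almost surely, and $\E\psi(\epsilon_{ij}+u)=u/2$ for $|u|\le2$. The constant functions $0$ and $1/n$ give laws at total variation distance at most $1/2$. Under one of them, any estimator has error at least $1/(2n)$ with probability at least $1/4$.

(c) Let $\zeta_{ij}$ be independent signs, and let $U_i$ be independent and uniform on $[0,1]$. Under $f_0=0$, set $Y_{ij}=\zeta_{ij}U_i$. Under $f_0=1/(2n)$, use the same values unless $U_i\le1/n$. In that case draw $Y_{ij}$ uniformly from $(1/(2n),1/n)$ if $\zeta_{ij}=1$, and from $(-1/n,1/(2n))$ otherwise.

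In both models the scores equal $\zeta_{ij}$, and the marginal densities lie between $1/3$ and $1$ on $[-1,1]$. So (B3) and (B4) hold. The two samples coincide with probability $(1-1/n)^n\ge1/4$, and the two-point method applies. \qed

\subsection{Proof of Theorem \ref{floor}}

Write $m=2^J$, and let $T(y)=1-|2y-1|$ be the tent map. Consider the $dJ$ numbers
\[
T^{k}\{x_i-1/(2m)\}-1/2,\qquad 1\le i\le d,\quad0\le k<J,
\]
where $T^k$ denotes iteration. At the sites, they have absolute value at least $1/(2m)$, and their signs give a bijection from the sites to $\{-1,1\}^{dJ}$. The $N$ products of subsets of these signs are Walsh functions and form an orthonormal basis.

Let $\epsilon_i$ be a uniformly chosen Walsh function multiplied by an independent random sign and by $1/2$. Then $S_i=\epsilon_i$ and $\mathrm{Cov}(S_i)=I/4$. Also $\E\psi(\epsilon_{ij}+u)=u$ for $|u|\le1/2$. So (B3) and (B4) hold as stated.

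(a) The $dJ$ signs are computed at the sites by iterating $T$, multiplying by $2m$ and clipping. A product of signs is a piecewise linear function of their sum, with $O(\log N)$ pieces. Hence any combination of $h\ge1$ Walsh functions with coefficients in $[-1,1]$ needs $O(h\log^2N)$ parameters and depth $O(\log N)$. Only a bounded number of layers have large parameters, and these are at most $N^{C}$. Clip the output and normalize as in Lemma \ref{approx}. We find that $\F$ contains a network that agrees at the sites with
\[
f=\frac1n\sum_{i\le h}\epsilon_i,\qquad h=\min\{n,\lfloor cs/\log^2N\rfloor\}.
\]

Convexity of $\rho$ and the $1$-Lipschitz property of $\psi$ give
\[
-\langle\bar S,\widehat f\rangle\le R(\widehat f)-R(0)\le R(f)-R(0)\le-\langle\bar S,f\rangle+\|f\|^2/2 .
\]
Since $\E\langle\bar S,f\rangle=\E\|f\|^2=h/(4n^2)$, we obtain $\E\langle\bar S,\widehat f\rangle\ge h/(8n^2)$.

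If $h=n$, the Cauchy--Schwarz inequality and $\E\|\bar S\|^2=1/(4n)$ give $\E\|\widehat f\|^2\ge1/(16n)$.

If $h<n$, then $s\le Cn\log^2N$. Apply (\ref{net}) with $f^*=0$ and $\eta=N^{-4}$. By (\ref{ent}) and Lemma \ref{rud}, $\E Z^2\le Cs\log^3N/n^2$. The terms containing $\eta$ total at most $h/(16n^2)$ for large $n$. Hence
\[
\E\|\widehat f\|^2\ge\frac{ch^2}{n^2s\log^3N}\ge\frac{cs}{n^2\log^7N}.
\]

(b) Put $s_0=n^{2/(\theta+1)}$. For $s\ge s_0$, use (a). For $s<s_0$, take (\ref{cube}) with $k\asymp s_0\log^2N$ and $A\asymp k^{-\theta/2}$. By the Varshamov--Gilbert bound \cite{Ts}, there are $2^{k/8}$ functions $f_\omega$ at mutual distance at least $cA$. If the constant in $k$ is large, (\ref{ent}) shows that $\F$ cannot come within $cA/4$ of all of them. For one of these functions, every member of $\F$ has squared error at least $cs_0^{-\theta}\log^{-2\theta}N$. \qed

\subsection{Proof of Theorem \ref{code}}

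The construction uses the restriction of a Reed--Muller codeword to a random line, a standard device in local decoding \cite{Ye}. Let $D$ be a large integer and let $p\in[D^{\theta\kappa},2D^{\theta\kappa}]$ be prime. Label the $N=p^r$ sites by $\mathbb F_p^r$, and put
\[
A^2=p^{1-r},\qquad n=\lfloor D^{r-1}/(4\,r!)\rfloor .
\]
Then $N\asymp n^{\theta\kappa^2}$ and $A^2\asymp n^{-\theta\kappa}$. Let $\mathcal H$ consist of the functions $A\cos(2\pi P/p)$, where $P$ is a polynomial on $\mathbb F_p^r$ of degree at most $D$. The covering number is one for $\eta\ge A$, and
\[
\log|\mathcal H|\le\binom{D+r}{r}\log p\le CA^{-2/\theta}\log(1/A).
\]
This proves the entropy bound.

For each subject, draw an independent uniformly distributed affine line $\mathcal L_i$, and set
\[
Y_i(x)=p^{r-1}f_0(x)\,\mathbb I(x\in\mathcal L_i).
\]
Then $\E Y_i=f_0$ and $\Var Y_i(x)\le p^{r-1}A^2=1$. The quantity $\langle Y_i,v\rangle$ is the average of $f_0v$ over $\mathcal L_i$. Two distinct random points of a random line form a uniform pair of distinct sites. This average therefore has the variance of a sample of $p$ sites drawn without replacement, which is at most $A^2\|v\|^2/p=\|v\|^2/N$. So (B2)--(B4) hold for $\rho(x)=x^2/2$, with $\sigma^2=1$ and $\lambda=1/N$.

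Give $P$ the uniform prior and condition on the lines. Vanishing on one line imposes at most $D+1$ linear conditions, and $n(D+1)<\binom{D+r}{r}$. Hence some nonzero polynomial $Q$ of degree at most $D$ vanishes on all $n$ lines. By the Schwartz--Zippel lemma, $Q\ne0$ at a fraction at least $1-D/p\ge1/2$ of the sites.

Replacing $P$ by $P+UQ$, with $U$ uniform on $\mathbb F_p$, changes neither the prior nor the data. At each site where $Q\ne0$, the posterior law of $P(x)$ is therefore uniform, and $f_0(x)$ has posterior variance $A^2/2$. The Bayes risk is at least $A^2/4\ge cn^{-\theta\kappa}$.

Finally, $(nN)^{-\theta/(\theta+1)}\asymp n^{-\theta(1+\theta\kappa^2)/(\theta+1)}$, and
\[
1+\theta\kappa^2-(\theta+1)\kappa=(\kappa-1)(\theta\kappa-1)>0 .
\]
This proves the last assertion. \qed

\end{document}
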